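# Pricing Policies in Shortcut Models: Sequential Scaling and Sylvester's Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortcut policies for offline reinforcement learning (RL) are regularized by a flow matching loss and a self-consistency loss. Both losses are functions of the network, so the penalty that a *policy* pays is the least loss of any network that generates it. We ask how this price depends on the number of inference steps. For $L$-Lipschitz models with $M$ discretization steps, $m=M/2^j$ inference steps and $d$-dimensional actions, we prove that every policy other than the cloned one has price of order $L^{-2\beta}$, where

$$\beta=\frac d2-\frac1{u_j(1+u_j)^{m-1}},\qquad u_0=\frac2d,\qquad u_{i+1}=u_i(u_i+1).$$

This holds for every bounded data distribution when $d\le2$ or $m=M$. In the plane, the one-step exponents are the partial sums of Sylvester's series $\frac12+\frac13+\frac17+\frac1{43}+\cdots$. For every $d\ge3$, a topological obstruction changes the formula at $M=4$, and we find the corrected exponent. For all remaining budgets we determine the exponent within a factor of five, and exactly in the limit $d\to\infty$. As a consequence, adding inference steps can turn a constraint that forces behavioral cloning into one that permits any policy.

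## 1 Introduction

Scalable Offline Reinforcement Learning (SORL; Espinosa-Dice et al., 2025) trains a shortcut model (Frans et al., 2024) to maximize a critic while keeping its flow matching and self-consistency losses small. Its authors interpret these losses as a behavioral regularizer and prove one Wasserstein bound that covers all inference budgets. They also observe that performance improves with the number of inference steps, which they call *sequential scaling*.

A common upper bound does not imply that all budgets are equally regularized. The losses are evaluated on noised data, whereas the sampler evaluates the network on its own earlier outputs. Early steps can therefore steer samples into small regions where later steps are barely penalized. Self-consistency limits this freedom, since each long jump must be both Lipschitz and close to the composition of its two halves.

We measure the outcome of this competition and make the following contributions:

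1. **We compute the exact order of the regularizer.** The result covers all budgets when $d\le2$, and the finest budget in all dimensions. The exponent depends on neither the data nor the target policy.
2. **We show that the restriction on dimension is necessary**, by solving the case $M=4$ for every $d\ge3$.
3. **We bound the exponent for all dimensions and budgets.** It tends to $\log_2(M/m)+m-1$ as $d\to\infty$.
4. **We derive sequential scaling from the training objective.** For $d\le2$, each budget switches from cloning to greedy behavior at an explicit $Q$-loss coefficient, and larger budgets switch first.

## 2 Background

**Flow Matching.** We fix a state and omit it from the notation. The data distribution $p^\star$ is any probability measure on $\mathcal A=[-1,1]^d$, including an empirical one. For independent $Z\sim\mathcal N(0,I)$ and $X\sim p^\star$, let $p_t$ be the law of $z_t=(1-t)Z+tX$, and let $v_t(z)=\mathbb E[X-Z\mid z_t=z]$. Fix a power of two $M\ge2$. The exact Euler steps are

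$$T_k(z)=z+\tfrac1M v_{(k-1)/M}(z),\qquad k=1,\dots,M.$$

**Shortcut Models.** A *block of level $i$* is an interval $I=(a,b]\subseteq(0,M]$ with $b-a=2^i$ and $2^i\mid a$. Blocks of level $0$ are *leaves*. Any other block has a first half $I^-$ and a second half $I^+$. A shortcut model $s$ assigns to each block the jump

$$F_I(z)=z+h\,s(z,a/M,h),\qquad h=(b-a)/M.$$

The model is *$L$-Lipschitz* if every $s(\cdot,a/M,h)$ is. Its loss is

$$\mathcal L(s)=\underbrace{\sum_{I\text{ leaf}}\mathbb E_{p_{a/M}}\|F_I-T_b\|^2}_{\texttt{Flow Matching}}+\underbrace{\sum_{I\text{ not a leaf}}\mathbb E_{p_{a/M}}\|F_I-F_{I^+}\circ F_{I^-}\|^2}_{\texttt{Self-Consistency}}.$$

This is the population loss of SORL's Algorithm 1 on its time grid, up to an additive constant and positive weights on the terms. Fixed weights affect none of our results.

**Policies.** For a power of two $m\le M$, write $j=\log_2(M/m)$. The policy $\pi_s^m$ applies the $m$ jumps of level $j$ to $Z$ and clips the result to $\mathcal A$. The model with zero loss is Lipschitz and generates the same policy for every $m$. We call it the *cloned policy* $\pi^\circ$.

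## 3 The Price of a Policy

**Definition.** For a target policy $\pi$ on $\mathcal A$ and a tolerance $\eta>0$, the *price* of $\pi$ is

$$R_L^m(\pi)=\inf\big\{\mathcal L(s):\ s\text{ is }L\text{-Lipschitz},\ W_2(\pi_s^m,\pi)\le\eta\big\}.$$

**A Two-Step Example.** Suppose the first step rounds the noise to a grid of spacing $\delta$, at loss $\delta^2$. The second step can then send each grid point to any action, using a spike of width $1/L$. The spikes cost $(L\delta)^{-d}$ in total. Balancing the two terms suggests the price $L^{-2d/(d+2)}$.

**The Effect of Self-Consistency.** With more steps, grid points can be merged into successively coarser grids. Inside a long jump, however, the Lipschitz bound applies to the jump as a whole. Its first substep must move spikes whose width is set by the *final* displacement. This dependence of the first substep on the last produces a quadratic recursion.

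## 4 Theoretical Analysis: Exact Strength of the Regularizer

We now answer the question:

> *How much loss must an $m$-step policy incur to stop cloning the data?*

**Assumption 1 (Nontrivial Target).** The quantities $d,M,p^\star,\pi,\eta$ are fixed, and $0<\eta<W_2(\pi,\pi^\circ)$.

All estimates hold for sufficiently large $L$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $L$. Set $u_0=2/d$, $u_{i+1}=u_i(u_i+1)$ and

$$\beta_m=\frac d2-\frac1{u_j(1+u_j)^{m-1}}.$$

**Theorem 1 (Price of a Policy).** *Under Assumption 1, if $d\le2$ or $m=M$, then*

$$R_L^m(\pi)\asymp L^{-2\beta_m}.$$

*The bound $R_L^m(\pi)\gtrsim L^{-2\beta_m}$ also holds for $m=M/2$ in every dimension.*

**The Two Extreme Budgets.** For the finest sampler, $\beta_M=\frac d2\big(1-(\frac d{d+2})^{M-1}\big)$. For the one-step sampler, the identity $\frac1{u_i}-\frac1{u_{i+1}}=\frac1{1+u_i}$ gives

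$$\beta_1=\sum_{i<\log_2M}\frac1{1+u_i}.$$

When $d=2$, the denominators form Sylvester's sequence $2,3,7,43,1807,\dots$.

**Theorem 2 (Obstruction in Dimension Three and Above).** *Under Assumption 1, let $d\ge3$, $M=4$ and $m\in\{1,2\}$. Then $R_L^m(\pi)\asymp L^{-2\beta'}$, where*

$$\beta'=\frac d2-\frac1{1+u_1}\Big(\frac d2-\frac{d-1}{d+1}\Big)<\beta_m.$$

**The Source of the Obstruction.** Replacing $\frac{d-1}{d+1}$ by $\frac d{d+2}$ recovers $\beta_m$, so the first stage loses exactly one dimension. Once the exponent exceeds $1$, the one-step map cannot resolve the finest grid. The second step must then act along curves joining the grid points, which costs more than acting at the points alone. For $d=3$, the exponent falls from $102/95$ to $39/38$.

**Theorem 3 (All Dimensions and Budgets).** *Under Assumption 1, let $n=\log_2(M/m)+m-1$. Then*

$$L^{-2\min(n,\,d/2)}\ \lesssim\ R_L^m(\pi)\ \lesssim\ L^{-2nd/(d+8n)}.$$

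**High Dimension.** The two exponents differ by a factor of at most five, and both tend to $2n$ as $d\to\infty$. The bound $L^{-2n}$ is the error recursion of Espinosa-Dice et al. (2025), read at fixed $M$. That recursion therefore has the right exponent in the high-dimensional limit.

## 5 Consequences for Inference-Time Scaling

**Q: Are all inference budgets equally regularized?**

*No. For $d\le2$, every doubling beyond two steps lowers the price by a power of $L$.*

Since $1+u_{i+1}<(1+u_i)^2$, we have $\beta_1=\beta_2<\beta_4<\dots<\beta_M$. For SORL's choice $M=8$, the exponents are:

| | $m=1,2$ | $m=4$ | $m=8$ |
|---|---|---|---|
| $d=1$ | $\frac12-\frac1{1806}$ | $\frac12-\frac1{2058}$ | $\frac12-\frac1{4374}$ |
| $d=2$ | $\frac{41}{42}$ | $\frac{53}{54}$ | $\frac{127}{128}$ |

For $M\ge4$, Theorem 1 separates the last doubling in every dimension. With $d=M=8$, any policy can be approximated in eight steps at loss $O(L^{-6.32})$. In four steps, moving away from $\pi^\circ$ requires loss $\gtrsim L^{-5.17}$.

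**Q: Does the training objective produce sequential scaling?**

*Yes. A single minimizer can clone the data at small budgets and act greedily at large ones.*

Let $M^{\rm BTT}\le M$ be the largest budget used in the $Q$ loss.

**Corollary 4 (Sequential Scaling).** *Let $d\le2$, let $Q$ be continuous on $\mathcal A$, and let $\lambda=L^{-2\gamma}$, where $\gamma\ge0$ differs from every $\beta_m$. Suppose $s_L$ minimizes*

$$\mathcal L(s)-\lambda\sum_{m\le M^{\rm BTT}}\mathbb E_{\pi_s^m}Q$$

*over $L$-Lipschitz models, up to an error $o(\lambda)$. Then, for each $m\le M^{\rm BTT}$, as $L\to\infty$,*

$$W_2(\pi_{s_L}^m,\pi^\circ)\to0\ \text{ if }\beta_m<\gamma,\qquad \mathbb E_{\pi_{s_L}^m}Q\to\max_{\mathcal A}Q\ \text{ if }\beta_m>\gamma.$$

The maximum ranges over all of $\mathcal A$, including actions outside the support of the data.

## 6 Related Work

**Error Bounds for Flows and Shortcuts.** Albergo and Vanden-Eijnden (2023) and Benton et al. (2024) bound Wasserstein error by velocity error times an exponential of the Lipschitz constant. Stéphanovitch (2026) obtains sharp sampling rates when the learned drift shares the regularity of the true one. Boffi et al. (2025) give bounds for Lagrangian and Eulerian self-distillation, and identify distribution shift as the obstacle for the progressive variant. The closest result is the shortcut bound of Espinosa-Dice et al. (2025). These works bound the error from above. We determine, from both sides and on each instance, the loss at which control is lost.

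**Small Loss Without Accurate Sampling.** Benton et al. (2024) remark that an irregular field could concentrate its samples on a set that the loss barely sees. Our constructions quantify that mechanism. Zhou (2026) constructs tail perturbations whose Euler samplers diverge in Wasserstein distance, whereas our models redirect almost all of the mass. Mammadov et al. (2026) report that reward optimization can move a flow map while leaving its instantaneous velocity nearly unchanged.

**Techniques.** Comparing trajectories through maximal functions goes back to Crippa and De Lellis (2008). Compressing mass before moving it underlies the vanishing geodesic distances of Michor and Mumford (2005) and Jerrard and Maor (2019). Hierarchical merging is familiar from branched transport (Xia, 2003), and pushing onto a grid skeleton comes from Federer and Fleming (1960). Our analysis adds the constraint that every dyadic composition stay close to an $L$-Lipschitz map.

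## 7 Discussion

The strength of SORL's regularizer is set jointly by the model's Lipschitz constant and the inference budget. Raising the budget weakens the behavioral constraint, which can help with an accurate critic and hurt with one that overestimates unseen actions. A natural next problem is the exact exponent for $d\ge3$ and larger $M$, where we expect higher-dimensional skeleta to appear.

## References

- M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- J. Benton, G. Deligiannidis and A. Doucet. Error bounds for flow matching methods. TMLR, 2024.
- N. Boffi, M. Albergo and E. Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825, 2025.
- G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math. 616, 2008.
- N. Espinosa-Dice et al. Scaling offline RL via efficient and expressive shortcut models. arXiv:2505.22866, 2025.
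- H. Federer and W. Fleming. Normal and integral currents. Ann. of Math. 72, 1960.
- K. Frans, D. Hafner, S. Levine and P. Abbeel. One step diffusion via shortcut models. arXiv:2410.12557, 2024.
- R. Jerrard and C. Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. Ann. Global Anal. Geom. 55, 2019.
- A. Mammadov et al. WTF?! Simulation-free reinforcement learning with Wasserstein-tilted flow maps. arXiv:2609.27033, 2026.
- P. Michor and D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. Doc. Math. 10, 2005.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton, 1970.
- A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
- Q. Xia. Optimal paths related to transport problems. Commun. Contemp. Math. 5, 2003.
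- Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## Appendix A: Limitations

We do not determine the exact exponent when $d\ge3$, $M\ge8$ and $m<M$. Our estimates are asymptotic in $L$, and their constants depend on everything fixed in Assumption 1. They concern the population objective at one state, over all Lipschitz models. We make no claim that stop-gradient training of a particular architecture finds the models constructed here.

## Appendix B: Proofs

**Proof Sketch.** There are three steps.

1. Change coordinates so that the zero-loss model is the identity until its last step.
2. Show that, near a typical noise sample, a block of level $i$ can enlarge an error $r$ only to an explicit size $f_i(r)$. This bounds the price from below.
3. Build a hierarchy of collection points that attains all these bounds at once.

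Throughout, $|\cdot|$ is the sup-norm and $B(x,r)$ is its closed ball. For upper bounds it suffices to construct $O(L)$-Lipschitz models, since we may replace $L$ by $L/C$.

### B.1 Change of Coordinates

Let $D_t(z)=\mathbb E[X\mid z_t=z]$. Its Jacobian $t(1-t)^{-2}\operatorname{Cov}(X\mid z_t=z)$ is bounded and positive semidefinite for each $t<1$, and

$$T_k=\Big(1-\frac1{M-k+1}\Big)\mathrm{id}+\frac1{M-k+1}D_{(k-1)/M}.$$

Hence $T_k$ is a bi-Lipschitz bijection for $k<M$, and $T_M$ is Lipschitz with values in $\mathcal A$.

Put $\Theta_0=\mathrm{id}$, $\Theta_k=T_k\circ\dots\circ T_1$ and $\Phi=\Theta_M$, so that $\Phi(Z)\sim\pi^\circ$. For $I=(a,b]$, define

$$G_I=\begin{cases}\Theta_b^{-1}\circ F_I\circ\Theta_a,&b<M,\\ F_I\circ\Theta_a,&b=M,\end{cases}\qquad O_b=\begin{cases}\mathrm{id},&b<M,\\ \Phi,&b=M.\end{cases}$$

The maps $G_I$ may be chosen freely. They are all $O(L)$-Lipschitz exactly when $s$ is, and composing those of level $j$ gives the unclipped $m$-step sampler.

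Define the residual $\rho_I=G_I-O_b$ for leaves and $\rho_I=G_I-G_{I^+}\circ G_{I^-}$ otherwise. Then

$$\mathcal L(s)\asymp\sum_I\int|\rho_I|^2\,d\mu_a,\tag{1}$$

where $\mu_a=(\Theta_a^{-1})_\#p_{a/M}$ has density between $ce^{-C|y|^2}$ and $Ce^{-c|y|^2}$. In particular, a set that is periodic in each coordinate with period at most $1$, and has volume fraction $V$, has $\mu_a$-measure $O(V)$.

For an $L$-Lipschitz model, the error $e_I=|G_I-O_b|$ is $O(L)$-Lipschitz. If $I$ is not a leaf, the triangle inequality gives

$$e_I(y)\le|\rho_I(y)|+Ce_{I^-}(y)+e_{I^+}(G_{I^-}(y)).\tag{2}$$

**Scale Maps.** Given $\epsilon>0$, let $\Lambda=\epsilon L^{d/2}$ and $\nu_i=\frac{u_i}{u_0(1+u_i)}$. For $r\in[\epsilon,\Lambda]$, put

$$f_i(r)=\Lambda(r/\Lambda)^{1/(1+u_i)},\qquad g_i(r)=\Lambda(r/\Lambda)^{u_0/u_i},\qquad w_i(r)=\Lambda(r/\Lambda)^{\nu_i}.$$

Comparing exponents shows that $g_0=\mathrm{id}$ and

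$$g_{i+1}=f_i\circ g_i,\qquad f_i=g_i\circ w_i,\qquad w_i(r)=\epsilon\Big(\frac{Lr}{f_i(r)}\Big)^{d/2},\qquad f_j^{\circ(m-1)}(g_j(\epsilon))=\epsilon L^{\beta_m}.\tag{3}$$

Call level $i$ *admissible* if $\nu_i<1$. In that case all lower levels are admissible, and $f_i(r),g_i(r),w_i(r)\in[r,\Lambda]$. Every level is admissible when $d\le2$, because $u_0\ge1$. Levels $0$ and $1$ are always admissible, because $\nu_1=(1+u_0)/(1+u_0+u_0^2)$.

### B.2 Lower Bounds in Theorems 1 and 3

Consider $L$-Lipschitz models along a sequence $L\to\infty$, with $\mathcal L=o(\epsilon^2)$. Write $\rho^2=\sum_I|\rho_I|^2$. Call $x$ *typical* if

$$\int_{B(x,r)}\rho^2\le\epsilon^2r^d\qquad\text{for all }0<r\le1.$$

The Hardy–Littlewood inequality (Stein, 1970, Chapter I) states that, for integrable $\phi$, the set where $\sup_r r^{-d}\int_{B(x,r)}|\phi|>\tau$ has volume at most $C_d\|\phi\|_1/\tau$. Apply it to $\rho^2$ restricted to an arbitrarily large fixed cube. By (1), $Z$ is typical with probability tending to $1$. By continuity, $\rho(x)\lesssim\epsilon$ at every typical point.

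**Lemma 1 (Local Amplification).** *Let $I$ have admissible level $i$, and let $r\in[\epsilon,\Lambda]$. The following hold uniformly over typical $x$.*

*(a) If $g_i(r)\to0$ and $|y-x|+\rho(y)\lesssim r$, then $e_I(y)\lesssim g_i(r)$.*

*(b) If $f_i(r)\to0$ and $|y-x|\lesssim r$, then $e_I(y)\lesssim f_i(r)$.*

*When $r=\Lambda$, both statements hold without admissibility.*

*Proof.* Statement (a) is immediate at level $0$.

Assume (a) at level $i$. To prove (b), let $\ell=f_i(r)/L$. Since $w_i(r)\ge\epsilon$, (3) gives $\ell\le r$, so $B(y,\ell)\subseteq B(x,Cr)$, and $Cr\le1$ eventually. By typicality, $B(y,\ell)$ contains a point $y'$ with

$$\rho(y')\lesssim\epsilon(r/\ell)^{d/2}=w_i(r).$$

Also $|y'-x|\lesssim r\le w_i(r)$. Statement (a) gives $e_I(y')\lesssim g_i(w_i(r))=f_i(r)$. Hence $e_I(y)\le e_I(y')+CL\ell\lesssim f_i(r)$.

Now assume (a) and (b) at level $i$, and let $I$ have level $i+1$. Under the hypothesis of (a), we have $e_{I^-}(y)\lesssim g_i(r)$, so $|G_{I^-}(y)-x|\lesssim g_i(r)$. Applying (b) to $I^+$ and using (2), we get $e_I(y)\lesssim f_i(g_i(r))=g_{i+1}(r)$.

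Admissibility was used only to ensure $w_i(r)\ge r$. All three scale maps fix $\Lambda$, so it is not needed there. ∎

Now run the sampler from a typical $x$, and compare its output with $\Phi(x)$. Clipping cannot increase this error. We have three bounds.

- Suppose $j$ is admissible and $\epsilon L^{\beta_m}\to0$. Apply (a) with $r=\epsilon$ to the first jump and (b) to each later jump. By (3), the error is $O(\epsilon L^{\beta_m})$.
- Suppose $\Lambda\to0$. The same argument with $r=\Lambda$ gives the error $O(\epsilon L^{d/2})$.
- In all cases, (2) gives $e_I(x)\lesssim\epsilon+Le_{I^-}(x)+e_{I^+}(x)$, so $e_I(x)\lesssim\epsilon L^i$ at level $i$. Each of the $m-1$ later jumps multiplies the bound by $O(L)$, giving $O(\epsilon L^n)$.

Let $\alpha$ be any applicable exponent among $\beta_m$, $d/2$ and $n$. If $\mathcal L=o(L^{-2\alpha})$, we can choose $\epsilon=o(L^{-\alpha})$ with $\mathcal L=o(\epsilon^2)$. Since $\mathcal A$ is bounded, we obtain

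$$\mathcal L(s)=o(L^{-2\alpha})\quad\Longrightarrow\quad W_2(\pi_s^m,\pi^\circ)\to0.\tag{4}$$

By Assumption 1, no such sequence stays within $\eta$ of $\pi$. Thus $R_L^m(\pi)\gtrsim L^{-2\alpha}$. ∎

### B.3 Upper Bound in Theorem 1

Assume $d\le2$ or $m=M$, and set $\epsilon=L^{-\beta_m}$. The construction works for every $\pi$ and every $\eta>0$.

**(1) Scales.** For $1\le p<M$, let $i(p)$ be the largest $i\le j$ with $2^i\mid p$, and let $q(p)=p+2^{i(p)}$. Define

$$\delta_1=\epsilon,\qquad\delta_{p+1}=w_{i(p)}(\delta_p),\qquad r_p=\delta_{q(p)}/L.$$

We claim that $\delta_{q(p)}=f_{i(p)}(\delta_p)$. For $k<i(p)$ we have $i(p+2^k)=k$, so induction on $i(p)$ gives $\delta_{p+2^{k+1}}=f_k(\delta_{p+2^k})$. Therefore $\delta_{q(p)}=g_{i(p)}(\delta_{p+1})=f_{i(p)}(\delta_p)$, as claimed.

It follows that $\delta_{2^j}=g_j(\epsilon)$, and (3) yields

$$\delta_M=1,\qquad V_p:=(r_p/\delta_p)^d=\epsilon^2/\delta_{p+1}^2.\tag{5}$$

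By admissibility, $\delta_p/\delta_{p+1}\to0$. By (5), $r_p/\delta_p\to0$ as well.

**(2) Cells and Hubs.** Fix a large cube centered at the origin and a small constant $\kappa>0$. Put $\delta_0=\kappa\epsilon$ and $r_0=\delta_0/2$. A *cell of rank $p$* will be a closed cube of side $\delta_p$.

Pack the large cube with disjoint cells of rank $M-1$. For $p=M-2,\dots,0$, pack each cell of rank $p+1$ with disjoint cells of rank $p$, all at distance at least $\kappa\delta_{p+1}$ from its center. Grid packings leave a fraction $O_d(\kappa)$ uncovered at each rank.

The *hub* of a rank-$p$ cell with center $x$ is $B(x,r_p)$. For large $L$, all hubs are disjoint, and

$$\text{a cell of rank }p\text{ meets no hub of rank}\ge p\text{ except its own.}\tag{6}$$

For $p\ge1$, the hubs of rank $p$ have total volume $O(V_p)$.

If $p<M-1$, let $x^+$ be the center of the parent cell, so that $|y-x^+|\asymp\delta_{p+1}$ on the hub. If $p=M-1$, let $x^+\in\mathcal A$ be an action to be chosen later. Define

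$$P_p(y)=x^++\psi_p\Big(\frac{|y-x|}{r_p}\Big)\big(O_{p+1}(y)-x^+\big)$$

on each hub of rank $p$, and $P_p=O_{p+1}$ elsewhere. The *profile* $\psi_p:[0,1]\to[0,1]$ is continuous and nondecreasing, with $\psi_p(0)=0$ and $\psi_p(1)=1$. We also require $\psi_0=0$ on $[0,1-\kappa]$.

**(3) Routes.** Put $i(0)=1$ if $m=M$, and $i(0)=\min(j+2,\log_2M)$ otherwise. For a given $p\ge0$, let $c_0=p+1$ and $c_{k+1}=q(c_k)$ for $k<i(p)$. Thus $c_k=p+2^k$, with the single exception $c_{j+2}=3\cdot2^j$ when $p=0$.

For $0\le l\le i(p)$, define the *route*

$$\Psi_{p,l}=\Psi_{c_{l-1}}\circ\dots\circ\Psi_{c_0}\circ P_p\quad\text{on hubs of rank }p,$$

and $\Psi_{p,l}=O_{c_l}$ elsewhere. Here $\Psi_p:=\Psi_{p,i(p)}$ is the *complete* route. The definition is by recursion on $i(p)$ for $p\ge1$, since $i(c_k)=k<i(p)$, and $p=0$ is treated last.

We say that $\Psi_{p,l}$ *ends at* $c_l$. If $c_l<M$, it maps each hub of rank $p$ into its ancestor cell of rank $c_l$, and center to center. By (6), a trajectory that misses one hub of its route misses all later ones. In particular, $\Psi_{p,l}$ is continuous across the boundary of each hub.

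**Lemma 2 (Routes).** *The profiles can be chosen so that:*

*(a) Every $\Psi_{p,l}$ is $O(L)$-Lipschitz.*

*(b) If $p\ge1$ and $q(p)<M$, then $|\Psi_p(y)-x'|\asymp L|y-x|$ on the rank-$p$ hub centered at $x$, where $x'$ is the center of its ancestor of rank $q(p)$.*

*Proof.* For $p=M-1$, take $\psi_p(t)=t$ and note that $r_p=1/L$. For other $p$, argue in the order of the recursion. Write $i=i(p)$ and

$$\tau_k=\frac{\delta_{c_k}}{L^k\delta_{p+1}},\qquad0\le k\le i.$$

Then $\tau_0=1$ and $\tau_{k+1}/\tau_k=r_{c_k}/\delta_{c_k}\to0$.

Let $y$ lie in the hub, and let $\psi$ be the profile value at $y$. Suppose its trajectory visits the hubs of ranks $c_0,\dots,c_{k-1}$, and $c_k<M$. By (b) for those stages, its distance from the center of its rank-$c_k$ cell is then

$$\asymp L^k\psi\,\delta_{p+1}=\delta_{c_k}\psi/\tau_k.\tag{7}$$

Applying this with $k-1$ in place of $k$ shows that visiting $k\ge1$ hubs forces $\psi\le C_0\tau_k$. The constant $C_0$ does not depend on $\psi_p$.

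Choose $\psi_p$ piecewise linear, with values $0,\,2C_0\tau_i,\dots,2C_0\tau_1,\,1$ at equally spaced points of $[0,1]$. For $p=0$, use $[1-\kappa,1]$ instead. If $i=0$, the values are just $0$ and $1$.

Suppose the trajectory of $y$ under $\Psi_{p,l}$ visits exactly $k$ of the later hubs. Near $y$, the profile and its slope are both $O(\tau_k)$, so $P_p$ has local Lipschitz constant $O(\tau_k\delta_{p+1}/r_p)$. Each visited stage contributes a factor $O(L)$. Hubs are closed, so the remaining stages are locally $\mathrm{id}$ or $\Phi$. The local Lipschitz constant of the route is therefore

$$O(L^k\tau_k\delta_{p+1}/r_p)=O(\delta_{c_k}/r_p).$$

This is $O(L)$ in each case:

- If $p\ge1$, then $\delta_{c_k}\le\delta_{q(p)}=Lr_p$.
- If $p=0$ and $d\le2$, then $1/\epsilon\le L$.
- If $p=0$ and $m=M$, then $c_k\le2$ and $\delta_2/\epsilon=L^{d/(d+2)}$.

Together with continuity, this proves (a) and the upper bound in (b).

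For the lower bound, note that $\psi_p(t)\gtrsim\tau_it$ when $p\ge1$. If all $i$ hubs are visited, (7) gives a distance $\gtrsim\delta_{q(p)}|y-x|/r_p=L|y-x|$. Otherwise the trajectory stops in a cell of lower rank, whose distance from $x'$ is at least $\kappa\delta_{q(p)}\ge\kappa L|y-x|$. ∎

**(4) Assembling the Model.** On leaves, set $G_{(p,p+1]}=P_p$. The first leaf costs $O(\delta_1^2)$ and the others cost $O(\delta_{p+1}^2V_p)$. By (5), each cost is $O(\epsilon^2)$.

*Case $m=M$.* For $b\ge2$, let $G_{(0,b]}=P_1\circ P_0$, followed by $\Phi$ if $b=M>2$. The map $P_1\circ P_0$ equals $\Psi_0$ on hubs of rank $0$ and $P_1$ elsewhere, so it is $O(L)$-Lipschitz. For every other non-leaf block, let $G_I=O_b$.

The only additional residuals occur at blocks $(p,p+2]$ with $p\ge2$. By Lemma 2(b), $P_p$ sends a fraction $O(V_{p+1})$ of each hub into the next hub. Such a block therefore costs

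$$O\big(\delta_{p+1}^2V_p+\delta_{p+2}^2V_{p+1}+\delta_{p+2}^2V_pV_{p+1}\big)=O(\epsilon^2).$$

*Case $m<M$ and $d\le2$.* Let $I=(a,b]$ have level $l$. On hubs of rank $p\in[a,b)$, let $G_I$ be the route $\Psi_{p,\min(l,i(p))}$, followed by $\Phi$ if $b=M$ and the route ends before $M$. Elsewhere let $G_I=O_b$. This map is $O(L)$-Lipschitz by Lemma 2 and the disjointness of the hubs.

Let $l\ge1$, and let $c$ be the midpoint of $I$. Outside the hubs of ranks in $[a,c)$, we have $G_{I^-}=\mathrm{id}$ and $G_I=G_{I^+}$, so $\rho_I=0$. On a hub of rank $p\in[a,c)$, consider the route used by $G_{I^-}$.

- *It is incomplete.* Then $p=a$ and the route ends at $c$. By (6), applying $G_{I^+}$ appends the stage $\Psi_c$, as in the definition of $G_I$. Thus $\rho_I=0$.
- *It is complete and ends before $c$.* By (6), its image avoids all hubs on which $G_{I^+}$ acts. Again $\rho_I=0$.
- *It is complete and ends at $c$.* Then $p\ge1$, because $\Psi_0$ ends at $M$ or $3\cdot2^j$, and neither is the midpoint of a block starting at $0$. The residual is $O(1)$, and it vanishes unless $\Psi_p(y)$ lies in a hub of rank $c$. By Lemma 2(b), this happens on total volume $O(V_pV_c)$.

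In the last case, (5) and $d\le2$ give

$$V_pV_c\le(\epsilon/\delta_2)^4=L^{-4d/(d+2)}\le L^{-d}\le\epsilon^2.$$

Hence $\mathcal L\lesssim\epsilon^2$ in both cases.

**(5) The Generated Policy.** Take a point of a rank-$0$ hub at which the profile vanishes. Every sampler with at least $m$ steps moves it through centers of its ancestors, and outputs the action assigned to its ancestor of rank $M-1$.

By choosing the cube large and then $\kappa$ small, we make these points carry Gaussian mass as close to $1$ as we wish. The mass of a single cell of rank $M-1$ tends to $0$ uniformly. We can therefore assign actions to these cells so as to match, up to the uncollected mass and $o(1)$, the weights of any finitely supported approximation of $\pi$. This gives

$$W_2(\pi_s^{m'},\pi)\le\eta\quad\text{for every budget }m'\ge m,\qquad\mathcal L(s)\lesssim L^{-2\beta_m}.\tag{8}$$

Theorem 1 follows. ∎

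### B.4 Proof of Theorem 2

Let $\theta=\frac{d-1}{d+1}\ge\frac12$ and $r=\epsilon L^\theta$. Then

$$f_1(r)=\epsilon L^{\beta'},\qquad r^2(r/L)^{d-1}=\epsilon^{d+1}.\tag{9}$$

Moreover $\beta'>1$, since $(1+u_1)(\beta'-1)=1-\frac4{d^2}-\frac2{d+1}>0$ for $d\ge3$. Write $G_1$ and $G_2$ for the maps on the first two leaves.

**Lower Bound.** In the setting of B.2, let $\epsilon L^{\beta'}\to0$ and let $x$ be typical. We claim that some $y$ with $|y-x|\lesssim\epsilon$ satisfies $\rho(y)+e_{(0,2]}(y)\lesssim r$.

Fix a large constant $A\ge5$. By Fubini's theorem, $B(x,A\epsilon)$ contains an axis-parallel segment $\sigma$ of length $2A\epsilon$ on which the mean of $\rho^2$ is at most $\epsilon^2$. Its two outer quarters contain points $y_1,y_2$ with $\rho\le2\epsilon$, so $|G_1(y_1)-G_1(y_2)|\ge\epsilon$. Hence the $O(L)$-Lipschitz function $\phi(y)=|G_1(y)-G_1(y_1)|$ takes every value in $[0,\epsilon]$ on $\sigma$.

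The set $N=\{y\in\sigma:\rho(y)>Ar\}$ has length at most $2\epsilon^3/(Ar^2)\le2\epsilon/(AL)$. For large $A$, the set $\phi(N)$ therefore has measure at most $\epsilon/2$. So there are $\gtrsim\epsilon L/r$ points of $\sigma\setminus N$ whose $\phi$-values lie in $[0,\epsilon]$ and differ pairwise by more than $r/L$.

Consider the balls of radius $r/(2L)$ around their images under $G_1$. They are disjoint and lie within $O(\epsilon)$ of $x$. By (9), their total volume is

$$\gtrsim\epsilon(r/L)^{d-1}=\epsilon^{d+2}/r^2.$$

By typicality, one of them contains a point with $\rho\lesssim r$. For the corresponding $y\in\sigma\setminus N$, the Lipschitz bound gives $e_{(1,2]}(G_1(y))\lesssim r$. Now (2) proves the claim.

Lemma 1(b) at level $1$, together with (2), gives $e_{(0,4]}(y)\lesssim f_1(r)$. Hence

$$e_{(0,4]}(x)\lesssim\epsilon L^{\beta'}+L\epsilon\lesssim\epsilon L^{\beta'}.$$

The two-step output differs from the one-step output by at most $\rho(x)\lesssim\epsilon$. So (4) holds with $\alpha=\beta'$ for both budgets.

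**Upper Bound.** Set $\epsilon=L^{-\beta'}$. Use ranks $2$ and $3$ of the construction in B.3, with $j=1$, $\delta_2=r$, $\delta_3=w_1(r)$ and $\delta_4=f_1(r)=1$. For these ranks, (5) and Lemma 2 require only that level $1$ be admissible. Thus the leaves $P_2$ and $P_3$ cost $O(\epsilon^2)$, and $G_{(2,4]}=P_3\circ P_2$ is $O(L)$-Lipschitz.

Let $S$ be an $O(1)$-Lipschitz map that preserves each rank-$2$ cell, is the identity outside these cells, and collapses the concentric $(1-\kappa)$-scaled copy of each cell to its center. Put

$$G_{(0,2]}=S,\qquad G_{(0,4]}=G_{(2,4]}\circ S.$$

As in B.3(5), both samplers can be made $\eta$-close to $\pi$. It remains to approximate $S$ by two leaves.

Let $G_1$ round each coordinate to $\epsilon\mathbb Z$, interpolating linearly across each jump on an interval of length $\epsilon/L$. It is $L$-Lipschitz and costs $O(\epsilon^2)$. Let $\Sigma$ be the union of the axis-parallel lines through $\epsilon\mathbb Z^d$. Then $G_1(y)\in\Sigma$ unless at least two coordinates lie in interpolation intervals, an event of measure $O(L^{-2})$. Define

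$$G_2=\mathrm{id}+\Big(1-\frac Lr\operatorname{dist}(\cdot,\Sigma)\Big)_+(S-\mathrm{id}).$$

Since $|S-\mathrm{id}|\le r$, this map is $O(L)$-Lipschitz. By (9), it costs $O\big(r^2(r/(L\epsilon))^{d-1}\big)=O(\epsilon^2)$.

Finally, $S-G_2\circ G_1$ is $O(\epsilon)$ where $G_1(y)\in\Sigma$ and $O(r)$ elsewhere. It costs $O(\epsilon^2+r^2L^{-2})=O(\epsilon^2)$. ∎

### B.5 Upper Bound in Theorem 3

Let $\alpha=nd/(d+8n)$, $\epsilon=L^{-\alpha}$, $\omega=\epsilon^{4/d}$ and $\delta_k=\epsilon^{1-k/n}$ for $0\le k\le n$.

Let $\phi$ be the increasing bijection of $\mathbb R$ that commutes with integer translations, maps $[-\frac12+\omega,\frac12-\omega]$ linearly onto $[-\omega,\omega]$, and is affine on the intervening intervals. For $k<n$, let $S_k$ apply $\delta_k\phi(\cdot/\delta_k)$ to each coordinate. Both $S_k$ and its inverse are $O(1/\omega)$-Lipschitz and move points by at most $\delta_k$. Let $S_n:\mathbb R^d\to\mathcal A$ be a fixed Lipschitz map such that the law of $S_n(Z)$ is within $\eta/2$ of $\pi$.

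For $k<n$, let $A_k$ be the set of points with at least $d/2$ coordinates within $\omega\delta_k$ of $\delta_k\mathbb Z$. Put

$$\chi_k=\Big(1-\frac{\operatorname{dist}(\cdot,A_k)}{\omega\delta_k}\Big)_+.$$

The sets $\{\chi_k>0\}$ and $\{y:S_k(y)\notin A_k\}$ are periodic, with volume fraction $O(\omega^{d/2})=O(\epsilon^2)$. Let $E$ be the union of all these sets.

With $q$ as in B.3, put $c_0=1$ and $c_k=q(c_{k-1})$, so that $c_n=M$. For $1\le k\le n$, define

$$G_{(c_{k-1},c_k]}=O_{c_k}+\chi_{k-1}\big(S_k\circ S_{k-1}^{-1}-O_{c_k}\big).$$

Let $G_{(0,2^l]}=S_l$ for $l\le j+1$, and $G_{(0,2^l]}=O_{2^l}\circ S_{j+1}$ for larger $l$. For all other blocks let $G_I=O_b$. Since $\alpha(\frac1n+\frac8d)=1$, all Lipschitz constants are

$$O(\omega^{-2}+\epsilon^{-1/n}\omega^{-1})=O(L).$$

Outside $E$, we have $G_{(c_{k-1},c_k]}\circ S_{k-1}=S_k$, and every block that does not start at $0$ acts as $O_b$. So all residuals vanish outside $E$, except that of the first leaf, which is at most $\epsilon$. On $E$, all residuals are $O(1)$. Therefore $\mathcal L\lesssim\epsilon^2$. The $m$-step sampler outputs $S_n(Z)$ whenever $Z\notin E$, so its law is within $\eta$ of $\pi$ for large $L$. ∎

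### B.6 Proof of Corollary 4

Comparison with the zero-loss model gives $\mathcal L(s_L)=O(\lambda)$. The first conclusion then follows from (4).

For the second, let $m_0\le M^{\rm BTT}$ be the least budget with $\beta_{m_0}>\gamma$, if there is one. Apply (8) at $m_0$, with $\pi$ a point mass at a maximizer of $Q$. The resulting model has loss $o(\lambda)$ and is $\eta$-close to $\pi$ at every budget $m\ge m_0$. At smaller budgets, (4) shows that both this model and $s_L$ converge to $\pi^\circ$.

Compare their objectives, divide by $\lambda$, and let $L\to\infty$ and then $\eta\to0$. Since $\mathcal L(s_L)\ge0$, we obtain

$$\sum_{m_0\le m\le M^{\rm BTT}}\Big(\max_{\mathcal A}Q-\mathbb E_{\pi_{s_L}^m}Q\Big)\to0.$$

Every term is nonnegative, so each tends to $0$. ∎
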